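\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pol}{pol}

\begin{document}
\title{Spectral samplets: A fast eigenbasis for scattered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article shows that kernel matrices of Mat\'ern type can be diagonalized, with relative accuracy across the whole spectrum, by an orthogonal transform of essentially linear cost. No assumption is made on the distribution of the $N$ data sites, and the cost is $N$ times a power of the logarithm of their inverse separation distance. In any fixed dimension, we construct samplets that diagonalize the logarithm of the kernel matrix up to a bounded error. A small change of each samplet then gives an orthonormal basis in which every vector combines only eigenvectors with eigenvalues within a constant factor of each other. The constant is independent of the sites. In particular, the Sobolev norm equivalence of wavelet theory holds for a fast orthonormal basis on every finite point set. In up to three dimensions, the factor can be made $1+\eps$, which yields a deterministic approximate eigendecomposition in almost linear time.
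\end{abstract}
\maketitle

\section{Introduction}
On regular grids, wavelets combine three features. They can be chosen orthonormal, they have a fast transform, and they characterize Sobolev norms by weighted sums of squared coefficients, see \cite{Coh,Dah}. The third feature makes them approximate eigenvectors of elliptic operators and their inverses. Diagonal preconditioning, band-pass filtering and optimal linear compression all rest on it.

Building on \cite{TW}, Harbrecht and Multerer \cite{HM} carried the first two features over to scattered data. Their \emph{samplets} are orthonormal discrete signed measures with vanishing moments, supported on the clusters of a tree. For uniformly distributed sites, they compress a kernel matrix $K$ to $\mathcal O(N\log N)$ entries, with an error bound in the Frobenius norm. A matching matrix algebra is developed in \cite{HMSS}. The third feature has been missing. Harbrecht and Rosi \cite{HR} recently obtained norm equivalences by replacing samplets with interpolets, which are not orthonormal and require regular grids or smooth perturbations of them.

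In this article, we obtain all three features on arbitrary point sets. Let $q_X$ be the separation distance of the sites and $L=\log_2(4/q_X)$. For Mat\'ern kernels of any finite smoothness in any dimension, we construct an orthogonal matrix $U$ and a diagonal matrix $D$ with
\begin{equation}\label{eq:main}
f(K/\kappa)\le Uf(D)U\T\le f(\kappa K)\quad\text{for every nondecreasing function }f.
\end{equation}
The constant $\kappa$ depends neither on $N$ nor on the positions of the sites. Setting up and applying the transform takes $N\poly(L)$ operations, and the columns of $U$ are close to samplets (Theorem~\ref{thm:main}). In dimension $d\le3$, a second construction achieves $\kappa=1+\eps$ with a transform of cost $N\poly(L/\eps)$ (Theorem~\ref{thm:eps}). The kernel matrix is thus compressed to $N$ entries, and these approximate all its eigenvalues to relative accuracy. In statistical terms, $U\T$ is a fast approximate Karhunen--Lo\`eve transform.

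On a general point set, the size of an eigenvalue does not determine a spatial scale. Near a curve or a tight cluster, oscillations on very different scales can have the same energy. Our main observation is that $\log K$ is nevertheless a sum of local pieces which carry bounded mass per cube on every scale. We choose a cluster tree whose boundaries are thin for all these masses at once. Cutting along it changes $\log K$ only by a bounded matrix.

Several earlier results are related. Sch\"afer, Sullivan and Owhadi \cite{SSO} obtain sparse Cholesky factors and an approximate principal component analysis in near-linear time. Their theory concerns integer order elliptic operators and homogeneously distributed sites, and their factors are not orthogonal. Hierarchical approximability of $K^{-1}$ for integer orders is proved in \cite{AFM}. Fefferman, Israel and Luli \cite{FIL} express trace norms of $W^{m,p}$ on arbitrary finite sets by $\mathcal O(N)$ functionals when $p>d$, which for $p=2$ means $d=1$. The orthonormal wavelets of \cite{AH} need a doubling measure and have only H\"older regularity. Diffusion wavelets \cite{CM} and multiresolution matrix factorization \cite{KTG} also aim at fast orthogonal transforms adapted to a matrix, but give no guarantee of the form \eqref{eq:main}. Superfast eigensolvers such as \cite{VXCB} require small ranks between neighboring clusters, which is typical only of one dimension. The tools we borrow are credited where they are used.

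The results are theoretical. The powers of $L$ and $1/\eps$ are large and have not been optimized, and all constants depend on the dimension.

The article proceeds as follows. Section~\ref{sec:K} fixes the setting and Section~\ref{sec:log} analyzes the logarithm of the kernel matrix. The samplets are constructed in Section~\ref{sec:samp} and turned into an approximate eigenbasis in Section~\ref{sec:trans}. Section~\ref{sec:eps} treats arbitrary accuracy. Section~\ref{sec:con} lists the remaining questions.

\section{Kernel matrices}\label{sec:K}
\subsection{Setting}
Let $X\subset[0,1)^d$ consist of $N\ge2$ points. We write $|\cdot|$ for the maximum norm on $\R^d$, in which all distances are measured, and set
\[
q_X:=\min_{x\ne y\in X}|x-y|,\qquad L:=\log_2(4/q_X).
\]
Then $N\le2^{dL}$. Conversely, $L=\mathcal O(\log N)$ if the separation is polynomial in $1/N$. A vector $\sigma\in\R^X$ is identified with the measure $\sigma(f)=\sum_x\sigma_xf(x)$.

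We fix $s>d/2$ and a symmetric kernel $\mathcal K$ on $[0,1]^d$. We assume that the matrix $K=[\mathcal K(x,y)]_{x,y\in X}$ and the kernel satisfy
\begin{equation}\label{eq:kernel}
\sigma\T K\sigma\sim\|\sigma\|_{H^{-s}(\R^d)}^2,\qquad
|\partial_x^\alpha\partial_y^\beta\mathcal K(x,y)|\lesssim
\frac{(|\alpha|+|\beta|)!}{(\varrho|x-y|)^{|\alpha|+|\beta|}}
\end{equation}
for all $X$, $\sigma$, all $x\neq y$, all multi-indices, and some $\varrho>0$. That is, $\mathcal K$ has native space $H^s$ and is asymptotically smooth. The Mat\'ern kernel of smoothness $\nu:=s-d/2$ is the standard example.

The constants in $\lesssim$, $\sim$ and $\mathcal O$ depend only on $d$, the kernel, and parameters declared fixed. The same holds for $C$ in the notation $\poly(t)$, which stands for a bound $Ct^C$. We count operations in real arithmetic, including rounding, elementary functions and kernel evaluations. As usual, a dense symmetric eigenproblem of size $n$ is charged $\mathcal O(n^3)$.

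Matrix norms are spectral norms, and matrix inequalities refer to quadratic forms. Spectral projectors of a symmetric matrix $A$ are written $\one[A>t]$ and so on. All projectors are orthogonal.

\subsection{Approximate eigenbases}
\begin{definition}
Let $U=[u_1,\dots,u_N]$ be orthogonal and $D=\operatorname{diag}(d_1,\dots,d_N)>0$. The pair $(U,D)$ is a \emph{$\kappa$-eigenbasis} of $K$ if each $u_i$ is a linear combination of eigenvectors of $K$ with eigenvalues in $[d_i/\kappa,\kappa d_i]$.
\end{definition}

\begin{lemma}\label{lem:conseq}
A $\kappa$-eigenbasis satisfies \eqref{eq:main}. Order the $d_i$ and the eigenvalues $\lambda_i(K)$ decreasingly. Then:
\begin{enumerate}
\item[(i)] $d_i/\kappa\le\lambda_i(K)\le\kappa d_i$ for every $i$.
\item[(ii)] For every $\rho\ge0$, diagonal scaling of $U\T(K+\rho I)U$ by $D+\rho I$ gives condition number at most $\kappa^2$.
\item[(iii)] For all $y\in\R^X$, with constants depending also on $\kappa$,
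\[
\min\{\|u\|_{H^s(\R^d)}^2:u|_X=y\}\sim\sum_id_i^{-1}(u_i\T y)^2.
\]
\item[(iv)] For every $k<N$, projection onto $u_1,\dots,u_k$ approximates the ball $\{y:y\T K^{-1}y\le1\}$ with a worst-case Euclidean error at most $\kappa$ times that of the best $k$-dimensional subspace.
\end{enumerate}
\end{lemma}
\begin{proof}
The definition, applied to the $u_i$ with $d_i>t$ and to those with $d_i\le t$, gives
\[
\one[K>\kappa t]\le\one[UDU\T>t]\le\one[K>t/\kappa].
\]
On a finite set, a nondecreasing function is a constant plus a nonnegative combination of such step functions. This proves \eqref{eq:main}, and hence (i) and (ii). By duality and \eqref{eq:kernel}, the minimum in (iii) is comparable to $y\T K^{-1}y$, so (iii) follows. The squared error in (iv) is at most $\kappa d_{k+1}\le\kappa^2\lambda_{k+1}(K)$, and $\lambda_{k+1}(K)$ is the optimal value.
\end{proof}

\section{The logarithm of a kernel matrix}\label{sec:log}
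\subsection{Multiscale hierarchy}
Let $\varphi$ be the tensor product cardinal B-spline of order $m:=\lceil s\rceil+2$, with support $[0,m]^d$. Let $J\sim L$ be minimal with $m2^{-J}<q_X$, and put $\psi_{j,k}:=2^{-j\nu}\varphi(2^j\cdot-k)$ for $k\in\Z^d$. The nonzero vectors $\psi_{j,k}|_X$ form the columns of a matrix $\Psi_j$. There are at most $m^dN$ of them. We set
\[
G_j:=\sum_{i=j}^J\Psi_i\Psi_i\T,\qquad0\le j\le J.
\]
For $i\ge J$, the matrix $\Psi_i\Psi_i\T$ is diagonal with entries $\sim4^{-i\nu}$.

\begin{lemma}\label{lem:bump}
We have $G_0\sim K$. If the functions $\eta_k$ are supported in $[0,m]^d$ and have norm at most one in $C^{m-2}(\R^d)$, then
\[
\sum_k\sigma\big(2^{-j\nu}\eta_k(2^j\cdot-k)\big)^2\lesssim\sigma\T G_j\sigma.
\]
\end{lemma}
\begin{proof}
The multilevel characterization of Sobolev spaces by splines \cite{Coh,Dah} states that $\|u\|_{H^s}^2\sim\inf\{\sum c_{i,k}^2:u=\sum_{i\ge0,k}c_{i,k}\psi_{i,k}\}$ for $0<s<m-1/2$. Its dual form is $\|\sigma\|_{H^{-s}}^2\sim\sum_{i\ge0,k}\sigma(\psi_{i,k})^2$. The levels $i>J$ are dominated by level $J$. Hence $G_0\sim K$, and rescaling gives
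\[
\sigma\T G_j\sigma\sim4^{-j\nu}\|\sigma_j\|_{H^{-s}}^2,
\]
where $\sigma_j$ is the image of $\sigma$ under $x\mapsto2^jx$. The second claim is now dual to the bound $\|\sum_kc_k\eta_k(\cdot-k)\|^2_{H^{m-2}}\lesssim\sum_kc_k^2$, which holds by finite overlap.
\end{proof}

In particular, there is an integer $T\sim L$ such that the spectra of $K$ and of all $G_j$ lie in $[e^{-T},e^T]$. For $\lambda>0$, define
\[
R_j:=(\lambda I+G_j)^{-1},\qquad Y_j:=R_j\Psi_j,\qquad Z_j:=\Psi_j\T R_j\Psi_j.
\]
Note that $0\le Z_j\le I$. The refinement relation of B-splines reads $\Psi_j=\Psi_{j+1}M_j$, where the entries $M_j(k',k)$ are bounded and vanish for $|k'-2k|>m$. The resolvent identity yields
\begin{equation}\label{eq:rec}
\begin{gathered}
R_{j+1}-R_j=Y_{j+1}M_jY_j\T,\qquad Y_j=Y_{j+1}M_j(I-Z_j),\\
I-Z_j=(I+M_j\T Z_{j+1}M_j)^{-1}.
\end{gathered}
\end{equation}
Recursions of this kind are familiar from multiscale estimation on trees \cite{CWB}. Here the supports overlap, so we need decay estimates.

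\subsection{Decay estimates}
The first estimate uses the exponential weights of Combes and Thomas \cite{CT}.

\begin{lemma}\label{lem:CT}
There is a constant $\gamma>0$ such that, uniformly in $\lambda$ and $j$,
\[
|Z_j(k',k)|\lesssim e^{-\gamma|k'-k|},\qquad|Y_j(x,k)|\lesssim e^{T/2}e^{-\gamma|2^jx-k|}.
\]
\end{lemma}
\begin{proof}
Fix $k$, let $\omega(x)$ be $\pm\gamma$ times one coordinate of $2^jx-k$, and let $\Omega$ denote multiplication by $e^\omega$. For $i\ge j$, we can write
\[
e^{\pm\omega}\psi_{i,l}=e^{\pm\omega(2^{-i}l)}(\psi_{i,l}+\eta^\pm_{i,l}).
\]
Lemma~\ref{lem:bump} gives $\sum_lz(\eta_{i,l}^\pm)^2\lesssim\gamma^24^{j-i}z\T G_jz$ for all $z\in\R^X$. Summing over $i$, we find for small $\gamma$ that
\[
z\T\Omega G_j\Omega^{-1}z=\sum_{i=j}^J\sum_lz(\psi_{i,l}+\eta^+_{i,l})\,z(\psi_{i,l}+\eta^-_{i,l})\ge\tfrac12z\T G_jz.
\]
The vector $z=\Omega R_j\psi_{j,k}$ solves $(\lambda I+\Omega G_j\Omega^{-1})z=\Omega\psi_{j,k}$. Testing with $z$ and using Lemma~\ref{lem:bump} on the right-hand side gives $z\T G_jz\lesssim1$, and so $\|z\|\lesssim e^{T/2}$. By the same lemma,
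\[
|Z_j(k',k)|=|z(e^{-\omega}\psi_{j,k'})|\lesssim e^{-\omega(2^{-j}k')}.
\]
Moreover, $Y_j(x,k)=e^{-\omega(x)}z_x$. It remains to choose the sign and the coordinate suitably.
\end{proof}

The next estimate sums over all spectral scales without any loss. This is why $\kappa$ will not depend on $L$. Indicating the parameter $\lambda$, we put
\[
y_j(x,k):=\Big(\sum_{t\in\Z}e^t\,Y_j(x,k;\lambda=e^t)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:square}
There is a constant $\gamma_1>0$ with $\sum_{x\in X}e^{2\gamma_1|2^jx-k|}y_j(x,k)^2\lesssim1$ for all $j,k$.
\end{lemma}
\begin{proof}
Let $\beta_j(r)^2:=\max_k\sum_{|2^jx-k|\ge r}y_j(x,k)^2$. We have $\sum_te^t(e^t+g)^{-2}\lesssim1/g$ for $g>0$, and $\psi_{j,k}\psi_{j,k}\T\le G_j$. Therefore
\[
\beta_j(0)^2\lesssim\max_k\psi_{j,k}\T G_j^{-1}\psi_{j,k}\le1.
\]
The bound on $Z_j$ is uniform in $\lambda$. Hence \eqref{eq:rec} and Minkowski's inequality give
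\[
y_j(x,k)\lesssim\sum_{k'}e^{-\gamma|k'/2-k|}y_{j+1}(x,k').
\]
If $|2^jx-k|\ge r$ and $|k'/2-k|\le r/4$, then $|2^{j+1}x-k'|\ge3r/2$. Splitting the sum accordingly, we obtain
\[
\beta_j(r)\le C\beta_{j+1}(3r/2)+Ce^{-\gamma r/8}.
\]
As $G_J$ is diagonal, $\beta_J(r)=0$ for $r>m$. Iteration yields, for $r\ge1$,
\[
\beta_j(r)\lesssim\sum_{i\ge0}C^i\exp\big(-\gamma(3/2)^ir/8\big)\lesssim e^{-\gamma r/16}.
\]
The claim follows with $\gamma_1=\gamma/32$.
\end{proof}

\subsection{Multilevel matrices}
\begin{definition}
A matrix on $\R^X$ is \emph{$r$-multilevel} if it is given as $A=\sum_{j=0}^JA_j$, where each $A_j$ is a sum of rank one \emph{terms} with two properties. Each term is supported in $Q\times Q$ for an associated cube $Q$ of side at most $r2^{-j}$. Every cube of side $2^{-j}$ meets the cubes of at most $r$ terms of $A_j$.
\end{definition}

Such a matrix can be applied in $\mathcal O(rLN)$ operations. Diagonal matrices are $\mathcal O(1)$-multilevel.

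\begin{lemma}\label{lem:prod}
The sum and the product of $n$ matrices that are $r$-multilevel are $\poly(nr)$-multilevel. They can be computed in $N\poly(nrL)$ operations.
\end{lemma}
\begin{proof}
This is clear for sums. In a product, we single out the first factor on the coarsest level:
\[
A^1\cdots A^n=\sum_j\sum_{i=1}^nA^1_{>j}\cdots A^{i-1}_{>j}\,A^i_j\,A^{i+1}_{\ge j}\cdots A^n_{\ge j}.
\]
Each term of $A^i_j$ yields one rank one term, whose cube grows by at most $nr2^{-j}$ in every direction. Computing it costs $\poly(nrL)$ times the number of points in the enlarged cube.
\end{proof}

\begin{lemma}\label{lem:comp}
For $\lambda>0$ and $0<\delta<1$, put $p:=L+\log(1/\delta)$. In $N\poly(p)$ operations, one can compute
\begin{enumerate}
\item[(i)] matrices $\tilde Y_j$ with $\|Y_j-\tilde Y_j\|\le\delta$ and $|\tilde Y_j(x,k)|\le|Y_j(x,k)|$, whose entries vanish for $|2^jx-k|>\poly(p)$;
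\item[(ii)] a $\poly(p)$-multilevel matrix within $\delta$ of $F_\lambda:=\lambda(\lambda I+K)^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Start from the diagonal matrix $R_J$ and run \eqref{eq:rec}. The matrices to be inverted have their spectra in a fixed interval $[1,C]$. We replace each inverse by $p'$ terms of a scaled Neumann series. After each level, we drop the entries of $Z_j$ and $Y_j$ for which the distances in Lemma~\ref{lem:CT} exceed $p'$. Each level then costs $N\poly(p')$.

All dimensions and norms are at most $2^{\mathcal O(L)}$. A level thus adds an error $2^{\mathcal O(L)}e^{-cp'}$ and amplifies earlier errors by at most $2^{\mathcal O(L)}$. Hence $p'\sim L^2+\log(1/\delta)$ suffices. Finally, we shrink each entry towards zero by the error bound, stopping at zero. This ensures the entrywise inequality and costs one more factor $2^{\mathcal O(L)}$.

(ii) For $\lambda>e^T/\delta$, take the identity. Otherwise, note that $R_0$ and $K$ have $\poly(p)$-multilevel approximations with any prescribed error $e^{-\poly(p)}$. For $R_0$, this follows from (i) and \eqref{eq:rec}. For $K$, every pair $x\ne y$ lies in exactly one pair of non-touching dyadic cubes of a common level $j\le J$ whose parents touch or coincide. On such a pair, Chebyshev interpolation of an asymptotically smooth kernel converges exponentially in the degree \cite[Chapter~4]{Boe}.

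Since $G_0\sim K$, there is a constant $\theta>0$ such that the terms of
\[
F_\lambda=\theta\lambda\sum_{n\ge0}\big(I-\theta R_0(\lambda I+K)\big)^nR_0
\]
decay geometrically at a fixed rate. Truncate the series, insert the approximations, and apply Lemma~\ref{lem:prod}.
\end{proof}

\subsection{Splitting the logarithm}
Let $1/\eps$ be a positive integer and $T_\eps:=T+\lceil\log(1/\eps)\rceil$. Comparison with the integral of the monotone function $e^t/(e^t+g)$ shows that
\begin{equation}\label{eq:log}
\Big|\log g-T_\eps+\eps\sum_{t\in\eps\Z\cap[-T_\eps,T_\eps)}\frac{e^t}{e^t+g}\Big|\le2\eps,\qquad e^{-T}\le g\le e^T.
\end{equation}
Fix a power of two $b\ge4$, to be chosen in Lemma~\ref{lem:thin}. Put $h_i:=b^{-i}$ and $n:=\lceil J/\log_2b\rceil$. Let $\Dc_i$ be the standard grid of half-open cubes of side $h_i$.

\begin{lemma}\label{lem:split}
In $N\poly(L)$ operations, one can compute a diagonal matrix $\Delta$ with $\|\Delta\|\lesssim L$, symmetric matrices $H_i$, and measures $\mu_i\ge0$ on $X$, for $0\le i<n$, such that
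\begin{enumerate}
\item[(i)] $\|\log K-\Delta-\sum_iH_i\|\lesssim1$;
\item[(ii)] $\mu_i(Q)\le1$ for all $Q\in\Dc_i$;
\item[(iii)] $|H_i(x,y)|\lesssim\sqrt{\mu_i(x)\mu_i(y)}\,e^{-c|x-y|/h_i}$ with a constant $c>0$;
\item[(iv)] $H_i$ is given as a sum of rank one terms, of which at most $\poly(L)$ involve any given cube of $\Dc_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The logarithm is operator monotone, so $\|\log K-\log G_0\|\lesssim1$. By \eqref{eq:log} with $\eps=1$ and by \eqref{eq:rec}, the matrix $\log G_0$ is within $2$ of
\[
\Delta+\sum_{j<J}\sum_{t=-T}^{T-1}e^tY_{j+1}M_jY_j\T,\qquad\Delta:=TI-\sum_{t=-T}^{T-1}e^tR_J,
\]
where $\lambda=e^t$ in each summand. Replace $Y_j$ by $\tilde Y_j$ with $\log(1/\delta)\sim L$, so that the total change is at most one. Let $H_j'$ be the symmetric part of the resulting $j$-th summand. Define $\tilde y_j\le y_j$ like $y_j$, using these matrices and this range of $t$, and set
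\[
\mu_j'(x):=\sum_{l=j}^{j+1}\sum_ke^{\gamma_1|2^lx-k|}\tilde y_l(x,k)^2.
\]
By Lemma~\ref{lem:square}, a cube $Q$ of side $2^{-j}$ has mass $\mu_j'(Q)\lesssim\sum_{l,k}e^{-\gamma_1\operatorname{dist}(k,2^lQ)}\lesssim1$. The Cauchy--Schwarz inequality in $t$ gives
\[
|H_j'(x,y)|\lesssim\sqrt{\mu_j'(x)\mu_j'(y)}\sum_ke^{-\gamma_1(|2^jx-k|+|2^jy-k|)/2},
\]
and the last sum is $\lesssim e^{-\gamma_12^j|x-y|/4}$. Now add up the $H_j'$ and the $\mu_j'$ over the levels with $h_{i+1}<2^{-j}\le h_i$, and divide the measures by a constant.
\end{proof}

\section{Construction of spectral samplets}\label{sec:samp}
\subsection{Cluster tree}
For $Q\in\Dc_p$ and $r\in\{1,\dots,b\}$, let $Q^r$ be the half-open cube obtained by enlarging $Q$ by $rh_{p+1}$ in every direction. The \emph{shell} $S(Q,r)$ consists of the points within $3h_{p+1}$ of $\partial Q^r$. All shells of $Q$ lie in the concentric cube $5Q$, and no point lies in more than seven of them.

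Suppose that a radius $r(Q)$ has been chosen for every cube. The \emph{parent} of $Q'\in\Dc_{p+1}$ is the lexicographically first $Q\in\Dc_p$ with $Q'\subset Q^{r(Q)}$. For $x\in X$, let $Q_n(x)\in\Dc_n$ contain $x$, and let $Q_p(x)$ be its ancestor on level $p$. By induction, $x$ is within $2h_p$ of $Q_p(x)$.

The \emph{clusters} on level $p$ are the nonempty sets $\{x\in X:Q_p(x)=Q\}$. We add $X$ as the root. The clusters on level $p$ have diameter at most $5h_p$, every cluster has $\mathcal O(1)$ sons, and the leaves are single points. Put
\[
S_p:=\bigcup_{Q\in\Dc_p}S(Q,r(Q)),\qquad S_{[i,p)}:=S_i\cap\dots\cap S_{p-1},\qquad S_{[p,p)}:=\R^d.
\]
For $0\le i\le p\le n$, we have
\begin{equation}\label{eq:bdry}
Q_i(x)\ne Q_i(y)\text{ and }|x-y|\le h_p\quad\Longrightarrow\quad x\in S_{[i,p)}.
\end{equation}
Indeed, let $i\le l<p$, and let $Q$ be the first of the two distinct cubes $Q_l(x)$ and $Q_l(y)$. Then $Q^{r(Q)}$ contains one of $Q_{l+1}(x)$ and $Q_{l+1}(y)$ and is disjoint from the other. Both are within $3h_{l+1}$ of $x$, so $x\in S_l$.

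Cubes with thin boundaries for a single measure go back to David and Mattila \cite{DM}. We need them for a different measure on every level, and obtain them by the rounding method of Beck and Fiala \cite{BF}.

\begin{lemma}\label{lem:thin}
If $b$ is large enough in terms of $d$, the radii can be chosen in $N\poly(L)$ operations such that, for $i\le i'\le p\le n$ and $A\in\Dc_i$,
\[
\mu_i(A\cap S_{[i',p)})\lesssim\begin{cases}4^{i'-p},&i'=i,\\ n\,4^{i'-p},&i'>i.\end{cases}
\]
Here, $\mu_n:=0$.
\end{lemma}
\begin{proof}
Let $w^p_{i,i'}$ be the restriction of $4^{p-i'}\mu_i$ to $S_{[i',p)}$, divided by $n$ if $i'>i$. Put $W^p:=\sum_{i\le i'\le p}w^p_{i,i'}$, $\beta:=3\cdot5^d$ and $C_1:=16\cdot5^d\beta$. We choose the radii level by level, maintaining
\begin{equation}\label{eq:inv}
W^p(Q)\le3\quad(Q\in\Dc_p),\qquad w^p_{i,i'}(A)\le C_1\quad(A\in\Dc_i).
\end{equation}
The second bound is the assertion. The measures with $i'=p$ always satisfy it, and they contribute at most $2$ to the first bound. In particular, \eqref{eq:inv} holds for $p=0$.

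Assume \eqref{eq:inv} on level $p$. Only the at most $5^dN$ cubes $Q\in\Dc_p$ with $5Q\cap X\ne\emptyset$ matter. Since $W^p(5Q)\le\beta$, at least half of the radii of $Q$ satisfy $W^p(S(Q,r))\le14\beta/b$. We use only these. The measures with $i'\le p$ then contribute at most $4\cdot5^d\cdot14\beta/b\le1$ to the first bound on level $p+1$, which is therefore preserved.

For $\alpha=(i,i',A)$ with $i\le i'\le p$ and $A\in\Dc_i$, define the \emph{load}
\[
\ell_\alpha:=\sum_{Q\in\Dc_p,\,Q\subset A}w^p_{i,i'}\big(S(Q,r(Q))\big).
\]
If each cube carries the uniform distribution on its permitted radii, the expected load is at most $14\cdot25^dC_1/b$. We show below that these distributions can be rounded to single radii while raising each load by at most $2\beta$. Then, for $A'\in\Dc_i$ and large $b$,
\[
w^{p+1}_{i,i'}(A')\le4\sum_{A\subset5A'}\ell_{(i,i',A)}\le4\cdot5^d\big(14\cdot25^dC_1/b+2\beta\big)\le C_1,
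\]
which completes the induction.

For the rounding, give $Q\subset A$ the weight $w^p_{i,i'}(5Q)$ in $\alpha=(i,i',A)$. The weights of one cube add up to at most $\beta$. Visit the cubes in depth-first order of the standard grids. The \emph{pool} consists of the visited cubes whose distribution is not yet a point mass. Call $\alpha$ \emph{protected} if $A$ contains the cube visited last, or if the pool has weight greater than $2\beta$ in $\alpha$.

A pool of size $P>0$ has at least $P$ degrees of freedom among its positive probabilities. There are at most $(n+1)^2$ protected indices of the first kind and fewer than $P/2$ of the second kind. As long as $P\ge2(n+1)^2$, we can therefore move these probabilities along a line that keeps all protected expected loads fixed, until one of them vanishes. When the pool is smaller, we visit the next cube. After the last cube, we drop the first kind of protection and continue until the pool is empty.

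An expected load changes only after all cubes in $A$ have been visited and the pool has weight at most $2\beta$ in $\alpha$. Its total change is thus at most $2\beta$. There are $\mathcal O(N)$ moves, each of cost $\poly(n)$.
\end{proof}

\subsection{Matrix compression}
Put $n_0:=1+\lceil5\log_2n\rceil$. We assign a symmetric matrix $A_\tau$, supported in $\tau\times\tau$, to every cluster $\tau$. For $n_0\le i<n$, a cluster on level $i-n_0$ receives the restriction of $H_i$. The root receives $\sum_{i<n_0}H_i$, the leaves receive the entries of $\Delta$, and all other clusters receive zero. Since $b^{n_0}=\poly(L)$, each $A_\tau$ is given as a sum of $\poly(L)$ rank one terms.

\begin{lemma}\label{lem:cotlar}
There holds $\|\log K-\sum_\tau A_\tau\|\lesssim1$.
\end{lemma}
\begin{proof}
We have discarded the entries $H_i(x,y)$ with $i\ge n_0$ and $Q_{i-n_0}(x)\ne Q_{i-n_0}(y)$. Let $E_{i,0}$ collect those with $|x-y|\le h_i$. For $r\ge1$, let $E_{i,r}$ collect those with $h_{i-r+1}<|x-y|\le h_{i-r}$.

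Partition $E_{i,r}$ into blocks according to $\Dc_i$. Each block row and column contains $\mathcal O(b^{rd})$ nonzero blocks. Estimating their Frobenius norms by Lemma~\ref{lem:split}, we get for every set $S$
\begin{equation}\label{eq:schur}
\|\one_SE_{i,r}\|\lesssim\theta_r\max_{A\in\Dc_i}\mu_i(A\cap S)^{1/2},\qquad\theta_r:=b^{rd}e^{-cb^{r-1}}.
\end{equation}
For $r>n_0/2$, this gives $\|\sum_iE_{i,r}\|\lesssim n\theta_r\le2^r\theta_r$.

Let $r\le n_0/2$. By \eqref{eq:bdry}, the rows and columns of $E_{i',r}$ are supported in $S=S_{[i'-n_0,i'-r)}$. Let $i<i'-r$ and $A\in\Dc_i$. Lemma~\ref{lem:thin} bounds $\mu_i(A\cap S)$ by a constant times $4^{i+r-i'}$ if $i'-n_0\le i$, and by a constant times $n2^{-n_0}\le n^{-4}$ otherwise. Hence
\[
\|E_{i',r}E_{i,r}\|^{1/2}\lesssim\theta_r\big(2^{(i+r-i')/2}+n^{-1}\big).
\]
For symmetric matrices, the Cotlar--Stein lemma \cite[Chapter~VII]{Ste} states that $\|\sum_iE_i\|\le\max_i\sum_{i'}\|E_{i'}E_i\|^{1/2}$. It yields $\|\sum_iE_{i,r}\|\lesssim(r+1)\theta_r$. Since $\sum_r2^r\theta_r\lesssim1$, the claim follows.
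\end{proof}

\subsection{Samplet basis}
The two-scale transform of \cite{HM} separates samplets from scaling functions by a moment condition. We impose such a condition within each eigenspace of a rounded matrix, as in the classical argument of Weyl and von Neumann.

\begin{lemma}\label{lem:WvN}
Let $A$ be symmetric on a Euclidean space $V$, let $\Pc\subset V$ be a subspace, and let $\eps>0$. There is a symmetric $A'$ with $\|A-A'\|\le\eps$ and an orthonormal basis of eigenvectors of $A'$ that consists of two groups. The first has at most $(2\|A\|/\eps+2)\dim\Pc$ elements and its span contains $\Pc$. The second is orthogonal to $\Pc$.
\end{lemma}
\begin{proof}
Round the eigenvalues down to multiples of $\eps$. In each resulting eigenspace, take an orthonormal basis of the projection of $\Pc$ and complete it.
\end{proof}

We call the two groups \emph{scaling functions} and \emph{samplets}.

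\begin{theorem}\label{thm:log}
Fix $q\ge0$. In $N\poly(L)$ operations, one can compute an orthogonal matrix $U_0$ and a diagonal matrix $\Lambda$ with
\[
\|\log K-U_0\Lambda U_0\T\|\lesssim1.
\]
Each column of $U_0$ belongs to one cluster and is supported in it, and each cluster owns at most $\poly(L)$ columns. In particular, $U_0$ has $N\poly(L)$ nonzero entries. All columns but $\poly(L)$ annihilate the polynomials of degree at most $q$.
\end{theorem}
\begin{proof}
Let $\Pc_\tau$ be spanned by the restrictions to $\tau$ of these polynomials and of the ranges of $A_{\tau'}$ for all proper ancestors $\tau'$ of $\tau$. Then $\dim\Pc_\tau\le\poly(L)$. Starting at the leaves, we construct a space $V_\tau\supset\Pc_\tau$ of vectors supported in $\tau$ and a symmetric operator $D_\tau$ on it.

Let $V=\bigoplus V_{\tau'}$ and $A=A_\tau+\bigoplus D_{\tau'}$, with sums over the sons of $\tau$. For a leaf, let $V=\R^\tau$ and $A=A_\tau$. The space $V$ contains $\Pc_\tau$ and the range of $A_\tau$, because their restrictions to a son $\tau'$ lie in $\Pc_{\tau'}$. Apply Lemma~\ref{lem:WvN} with $\Pc=\Pc_\tau$ and $\eps=1/(n+2)$. The samplets become columns of $U_0$. The scaling functions span $V_\tau$, and $D_\tau$ is the restriction of $A'$. At the root, the scaling functions complete the basis.

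The samplets of $\tau$ are annihilated by all matrices and rounding errors added at its proper ancestors. Thus $U_0$ diagonalizes $\sum_\tau A_\tau$ plus the rounding errors. On each level, these errors have disjoint supports, so their sum over all levels has norm at most one. The estimate follows from Lemma~\ref{lem:cotlar}.

The argument for \eqref{eq:schur} also gives $\|H_i\|\lesssim1$. Hence $\|A\|\lesssim L$ in every step, and $\dim V_\tau\le\poly(L)$. A cluster therefore costs $\poly(L)$ operations per point.
\end{proof}

\section{Fast spectral transform}\label{sec:trans}
The exponential function is not operator monotone, so Theorem~\ref{thm:log} does not yet imply \eqref{eq:main}. We have to remove the components of each samplet in distant parts of the spectrum while keeping orthogonality. We do so by correcting projectors, in the spirit of Davidson \cite{Dav}.

Fix a function $g\colon\R\to[0,1]$ that equals one on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and satisfies $|g^{(k)}|\le(Ck^2)^k$ for $k\ge1$. The usual cutoff built from $e^{-1/x}$ will do. Let $f=1-g^2$ on $(0,\infty)$ and $f=0$ elsewhere.

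\begin{lemma}\label{lem:sand}
Let $A$ be symmetric, and let $P$ be a projector such that $\one[A\le-\frac12]P$ and $\one[A\ge\frac12](I-P)$ have norm at most $\eta\le1/32$. Put
\[
\tilde P:=f(A)+g(A)Pg(A),\qquad P':=\one[\tilde P>\tfrac12].
\]
Then $\|\tilde P-P\|\le8\eta$, $\|P'-P\|\le16\eta$, and $\one[A\ge1]\le P'\le\one[A>-1]$. The hypothesis holds for $P=\one[A'\ge0]$ if $A'$ is symmetric and $\|A-A'\|\le\eta/2$.
\end{lemma}
\begin{proof}
Let $E_\pm=\one[\pm A\ge\frac12]$, $E_0=I-E_+-E_-$ and $\hat P=E_++E_0PE_0$. Then
\[
P-\hat P=(P-I)E_++PE_-+E_+(P-I)E_0+E_-PE_0
\]
has norm at most $4\eta$, and $f(A)+g(A)\hat Pg(A)=\hat P$. This proves the first bound. The spectrum of $\tilde P$ is thus within $8\eta$ of $\{0,1\}$, which proves the second. Moreover, $\tilde P$ is the identity on the range of $\one[A\ge1]$ and vanishes on that of $\one[A\le-1]$. The last statement is the Davis--Kahan $\sin\Theta$ theorem with gap $\frac12$, see \cite[Section~VII.3]{Bha}.
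\end{proof}

\begin{lemma}\label{lem:smooth}
Fix $0<\eta\le1/64$. Let $U_0$ be orthogonal and $\Lambda$ diagonal with $\|\log K-U_0\Lambda U_0\T\|\le a$, where $0<a\lesssim1$. There is an orthogonal $U$ such that $(U,e^\Lambda)$ is an $e^{6a/\eta}$-eigenbasis of $K$, and corresponding columns of $U$ and $U_0$ differ by at most $64\eta$ in norm.

With $p:=L+1/a+\log(1/\delta)$, both $U$ and $U\T$ can be applied with relative error $\delta$ by $\poly(p)$ applications of $U_0$ and $U_0\T$ and $N\poly(p)$ further operations.
\end{lemma}
\begin{proof}
Put $w:=2a/\eta$. For $t\in\Z$, apply Lemma~\ref{lem:sand} to
\[
A_t:=w^{-1}\log K-2tI,\qquad P_t:=U_0\one[\Lambda\ge2wt]U_0\T.
\]
This gives
\[
\one[\log K\ge(2t+1)w]\le P_t'\le\one[\log K>(2t-1)w].
\]
So the $P_t'$ are nested, and the $\Pi_t':=P_t'-P_{t+1}'$ are mutually orthogonal projectors with sum $I$. The range of $\Pi_t'$ lies in the spectral subspace of $\log K$ for the interval $((2t-1)w,(2t+3)w)$.

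With $\Pi_t:=P_t-P_{t+1}$, we have $\|\Pi_t'-\Pi_t\|\le32\eta\le\frac12$. Hence
\[
W_t:=\Pi_t'\Pi_t\,(I-\Pi_t+\Pi_t\Pi_t'\Pi_t)^{-1/2}
\]
maps the range of $\Pi_t$ isometrically onto that of $\Pi_t'$, vanishes on its complement, and satisfies $\|W_t-\Pi_t\|\le64\eta$. The matrix $U:=\sum_tW_tU_0$ is therefore orthogonal. Its $i$-th column lies in the range of $\Pi_t'$ if $2wt\le\Lambda_{ii}<2w(t+1)$. This proves the first part, with $\kappa=e^{3w}$.

Only $\poly(p)$ of the $W_t$ are nonzero. For $\lambda=e^{2wt}$, we have $A_t=w^{-1}\log(F_\lambda^{-1}-I)$. Thus $f(A_t)$ and $g(A_t)$ are functions of $F_\lambda$ on $[0,1]$. They are constant near the endpoints. Elsewhere, they are compositions of $f$ or $g$ with a map that is analytic and bounded on discs of radius $\sim w$. Their $k$-th derivatives are consequently bounded by $(Ck^2/w)^k$. By Jackson's theorem with $k=\poly(p)$, their Chebyshev interpolants of degree $\poly(p)$ reach any prescribed accuracy $e^{-\poly(p)}$.

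The same holds for $P_t'$ as a function of $\tilde P_t$, whose spectrum is within $\frac14$ of $\{0,1\}$. It also holds for the inverse square root, whose argument has its spectrum in $[\frac34,1]$. So $\sum_tW_t$ is within $\delta/2$ of a polynomial in the contractions $F_\lambda$ and $P_t$ that can be applied with $\poly(p)$ products. Its degree is $\poly(p)$ and its coefficients have absolute sum at most $e^{\poly(p)}$. We may therefore replace each $F_\lambda$ by the approximation from Lemma~\ref{lem:comp} with error $e^{-\poly(p)}$. The transpose is treated in the same way.
\end{proof}

Theorem~\ref{thm:log} and Lemma~\ref{lem:smooth} together prove the first main result.

\begin{theorem}\label{thm:main}
Fix any dimension $d$, a kernel satisfying \eqref{eq:kernel}, a degree $q$, and $\eta>0$. There is a constant $\kappa$ such that, for every finite set $X\subset[0,1)^d$, the kernel matrix has a $\kappa$-eigenbasis $(U,D)$ with the following properties:
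\begin{enumerate}
\item[(i)] $D$ and a representation of $U$ are computed deterministically in $N\poly(L)$ operations.
\item[(ii)] For every $0<\delta<1$, both $U$ and $U\T$ are applied with relative error $\delta$ in $N\poly(L+\log(1/\delta))$ operations.
\item[(iii)] Each column of $U$ is within $\eta$ of the corresponding element of the samplet basis from Theorem~\ref{thm:log}.
\end{enumerate}
\end{theorem}

\begin{corollary}
For this basis, the eigenvalue bounds, the diagonal preconditioning, the Sobolev norm equivalence and the compression estimate of Lemma~\ref{lem:conseq} hold with constants independent of $X$.
\end{corollary}

\section{Arbitrary accuracy in low dimensions}\label{sec:eps}
Our estimate for cutting between points leaves an error of order one in $\log K$. To make the error small, we cut along subspaces instead.

\subsection{Almost commuting matrices}
The next lemma is a form of Lin's theorem \cite{Lin}, whose real case is due to Loring and S{\o}rensen \cite{LS}. The formulation with projectors comes from \cite{Dav}. Since we need an algorithm, we give an explicit formula. Its verification follows the approach of Friis and R{\o}rdam \cite{FR}.

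\begin{lemma}\label{lem:lin}
For every fixed $\eta>0$, there is $\delta>0$ with the following property. Given real symmetric contractions $A,B$ of any size $n$ with $\|[A,B]\|\le\delta$, one can compute in $\mathcal O(n^3)$ operations a real projector $P$ with
\[
\one[A\ge1]\le P\le\one[A>-1],\qquad\|[P,B]\|\le\eta.
\]
\end{lemma}
\begin{proof}
A complex symmetric matrix has a Takagi factorization $M=V\Sigma V\T$ with $V$ unitary and $\Sigma\ge0$ diagonal. It is obtained from a real symmetric eigenproblem of twice the size. The matrix $\pol(M):=VV\T$ is symmetric and unitary, and $M=\pol(M)|M|$. Choose points $-2=b_0<\dots<b_m=2$ with gaps at most $\eta/4$, and put
\[
u_t:=\pol\big(A+\mathrm i(B-b_tI)\big),\quad v_t:=\pol(u_{t-1}u_t^*+u_t^*u_{t-1}),\quad\Theta_t:=\arg v_t,\quad\Theta:=\sum_{t=1}^m\Theta_t.
\]
Here $\arg$ takes values in $(-\pi,\pi]$. Each $\Theta_t$ is Hermitian and symmetric, hence real. Let $P$ be the correction of $\one[\Theta>0]$ given by Lemma~\ref{lem:sand}.

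It suffices to show that this choice eventually succeeds along every sequence of pairs with $\|[A,B]\|\to0$. We work in the $C^*$-algebra of bounded matrix sequences modulo null sequences. There, $A$ and $B$ commute. The element $A+\mathrm i(B-b_t)$ is normal, so its unitary polar factor $u_t$ commutes with $A$ and $B$. The product of $u_t$ with a continuous function of $(A,B)$ that vanishes near $(0,b_t)$ is again a continuous function of $(A,B)$. A partition of unity shows that the $u_t$ commute with each other. Thus $A$, $B$ and the $u_t$ generate a commutative algebra $C(\Omega)$, in which $v_t=u_{t-1}u_t^*$.

Let $\Omega_t:=\{v_t=-1\}$. Where $A\ne0$, every $v_t$ differs from $-1$ and its argument has the sign of $A$. Where $A=0$, we have $u_t=\mathrm i$ for $b_t<B$ and $u_t=-\mathrm i$ for $b_t>B$. Consequently,
\[
A=0,\quad b_{t-1}\le B\le b_t,\quad v_{t'}=1\ \text{ for }t'\ne t\qquad\text{on }\Omega_t.
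\]
In particular, the $\Omega_t$ are disjoint.

Suppose that $h\in C(\Omega)$ vanishes on $\Omega_t$. Then $h$ is a limit of products $h\,\chi(v_t)$ with $\chi$ continuous and zero near $-1$. Therefore $\Theta_th=h\Theta_t$ is the continuous function $h\arg v_t$. It follows that $\Theta_t$ commutes with every function that is constant on $\Omega_t$. Choose $e\in C(\Omega)$ equal to one on $\Omega_t$ and to zero on $\Omega_{t'}$. The continuous functions $e\Theta_{t'}$ and $(1-e)\Theta_t$ vanish on $\Omega_t$ and $\Omega_{t'}$, respectively. Hence
\[
[\Theta_t,\Theta_{t'}]=[\Theta_t,e\Theta_{t'}]+[(1-e)\Theta_t,\Theta_{t'}]=0.
\]

We conclude that $e^{\mathrm i\Theta}=u_0u_m^*$, whose argument lies in $[\pi/2,3\pi/2]$. So $\Theta$ is invertible, and $\one[\Theta>0]$ is a continuous function of it. This projector acts as one on functions supported in $\{A>0\}$ and as zero on functions supported in $\{A<0\}$. Along the sequence, the hypothesis of Lemma~\ref{lem:sand} therefore holds with a tolerance tending to zero.

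Finally, by Tietze's theorem, some $B'\in C(\Omega)$ with $\|B-B'\|\le\eta/4$ is constant on each $\Omega_t$. It commutes with $\Theta$, and so $\limsup\|[P,B]\|\le\eta/2$.
\end{proof}

As Hastings \cite{Has} observed, a single fixed tolerance in Lin's theorem can be used to derive quantitative bounds. We need the following one.

\begin{lemma}\label{lem:cut}
There are absolute constants $c_0,C_0>0$ with the following property. Given real symmetric $A,H$ of size $n$ with $\|A\|\le1$ and $\|[A,H]\|\le c_0\eps$, one can compute in $\mathcal O((1+\|H\|/\eps)n^3)$ operations a real projector $P$ with
\[
\one[A\ge1]\le P\le\one[A>-1],\qquad\|[P,H]\|\le C_0\eps.
\]
\end{lemma}
\begin{proof}
By scaling, let $\eps=1$. Recall that $\|[\phi(M),M']\|\le C_\phi\|[M,M']\|$ for symmetric $M$ and $\phi'\in C_c^\infty(\R)$, by Fourier inversion. Take such a $\phi$ with values in $[-1,1]$ and $\phi(x)=\pm1$ for $\pm x\ge1$. Fix a small $\eta$, and then a small $c_0$. Lemma~\ref{lem:lin}, applied to the pairs $(\phi(H-2tI),A)$, gives projectors with
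\[
\one[H\ge2t+1]\le P_t\le\one[H>2t-1],\qquad\|[P_t,A]\|\le\eta.
\]
They are nested. Put $\Pi_t:=P_t-P_{t+1}$, $H':=\sum_t2t\,\Pi_t$ and $A':=\sum_t\Pi_tA\Pi_t$. Then $A'$ commutes with $H'$. Comparing spectral projectors as in Lemma~\ref{lem:conseq} gives $\|H-H'\|\le3$.

Let $A_0:=\int k(r)e^{\mathrm irH}Ae^{-\mathrm irH}\,\mathrm dr$, where $k$ is a Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Then $\|A-A_0\|\lesssim c_0$, and $\Pi_tA_0\Pi_{t'}=0$ for $|t-t'|\ge3$. The other off-diagonal blocks of $A_0$ have norm $\lesssim\eta+c_0$. Hence $\|A-A'\|\lesssim\eta+c_0$, and Lemma~\ref{lem:sand} applies to $A$ and $\one[A'\ge0]$. Let $P$ be the result.

The commutator of $\one[A'\ge0]$ with $H$ has norm at most $6$, so $\|[\tilde P,H]\|\lesssim1$. Since $P$ is a fixed smooth function of $\tilde P$, the claim follows.
\end{proof}

\subsection{Diagonalization of multilevel matrices}
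Nested dissection passes all unknowns on the faces of a cell to the next level. Lemma~\ref{lem:cut} lets us cut through the faces, so that the number of unknowns passed on is governed by a set of codimension two.

\begin{theorem}\label{thm:diag}
Let $d\le3$ and fix $0<\theta\le1$. Let $H$ be a symmetric $r$-multilevel matrix with $\|H\|\le r$, and let $0<\eps<1$. One can compute a diagonal $\Lambda$ and an orthogonal $U_0$ with $\|H-U_0\Lambda U_0\T\|\le\eps$, such that $U_0$ and $U_0\T$ can be applied in $N\poly(rL/\eps)$ operations. The computation takes $q_X^{-\theta}N\poly(rL/\eps)$ operations. The factor $q_X^{-\theta}$ can be omitted for $d\le2$.
\end{theorem}
\begin{proof}
We pass through grids of mesh size $h=2^{-J},\ell2^{-J},\ell^22^{-J},\dots$, with an integer $\ell$ chosen at the end. Throughout, $p$ denotes bounds of the form $\poly(rL/\eps)$ that do not depend on $\ell$. Put $\eps':=\eps/(2J)$.

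\emph{State.} The cubes of the current grid are indexed by \emph{sites} $z\in\Z^d$. We maintain mutually orthogonal spaces $V_z\subset\R^X$ of dimensions $n_z$, with orthonormal bases, and a symmetric matrix $M$ on $V=\bigoplus V_z$ such that:
\begin{enumerate}
\item[(a)] The vectors of $V_z$ are supported within distance $h$ of the cube $z$.
\item[(b)] $M$ and $H$ have the same blocks between sites at distance greater than four.
\item[(c)] Up to an error of $2\eps'$ per completed step, $H$ is the direct sum of $M$ and a matrix that is diagonal in the basis of $V^\perp$ constructed so far.
\end{enumerate}
Initially, $V_z$ consists of the vectors supported in the cube $z$, so that $n_z\le1$, and $M=H$.

By (a), only terms of $H$ whose cube has side greater than $h$ contribute to the blocks in (b). Their levels satisfy $2^{-j}>h/r$, so at most $p$ of them involve a given $V_z$. We store the coordinates of their projections onto the $V_z$, and we store the blocks of $M$ at distance at most four as dense matrices.

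\emph{Cutting the faces.} Group the sites into cubic \emph{cells} of side $\ell$, with an offset chosen below. Let $w\ge8$ and $\ell\ge10w$. The \emph{skeleton} consists of the sites that are within $w+4$ of a cell boundary in at least two coordinates. The \emph{slab} of a face consists of the sites in its two cells that are within $w$ of it and do not belong to the skeleton. The slabs are disjoint. Let $B$ consist of the blocks of $M$ between non-skeleton sites at distance at most four. Then $\|B\|\le9^d\|M\|\le p$.

On a slab, let $\xi$ be the signed distance to the face, and let $A$ be multiplication by $2\xi/w$, truncated to $[-1,1]$. Its commutator with the restriction of $B$ to the slab has norm $\lesssim\|M\|/w$. For a suitable $w\le p$, Lemma~\ref{lem:cut} gives a projector $P$ whose commutator with this restriction has norm at most $\eps'$. Its range contains the spaces $V_z$ with $\xi\ge w/2$, and its kernel contains those with $\xi\le-w/2$.

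Assign the range to the cell on the positive side and the kernel to the other cell. Assign every $V_z$ outside the slabs to its own cell. This gives an orthogonal decomposition $V=\bigoplus_yV_y^+$ over the cells $y$. A nonzero block of $B$ that is not inside a slab joins two sites of the same cell, whose spaces have both been assigned entirely to that cell. Hence $B$ is within $\eps'$ of its block diagonal part $\bigoplus_yB_y$.

\emph{Splitting off eigenvectors.} The range of the block row $z$ of $M-B$ lies in a known space $F_z\subset V_z$. For a skeleton site, take $F_z=V_z$. Otherwise, take the span of the at most $p$ stored vectors and of the ranges of the blocks that join $z$ to skeleton sites at distance at most four. Let $\Pc_y$ be the projection of $\bigoplus_zF_z$ onto $V_y^+$.

Apply Lemma~\ref{lem:WvN} to $B_y$, $\Pc_y$ and $\eps'$. The samplets are annihilated by $M-B$. They are thus eigenvectors of $M-B+\bigoplus_yB_y'$, which is within $2\eps'$ of $M$, and we add them to the basis of $V^\perp$. The cells become the new sites, the scaling functions span the new spaces, and the restriction of this matrix becomes the new $M$. Properties (a) and (c) persist. So does (b), since the perturbation joins only adjacent cells.

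\emph{Counting.} Let $3y$ be the union of the cell $y$ and its neighbors. The new dimensions satisfy
\[
n_y'\le p\sum_{z\in3y\cap\text{skeleton}}n_z+p\,\#\{z\in3y:n_z>0\}.
\]
For $d=1$, the skeleton is empty. Otherwise, $3y$ contains $\mathcal O(w^2\ell^{d-2})$ skeleton sites. A given site belongs to the skeleton for a fraction $\mathcal O(w^2\ell^{-2})$ of the $\ell^d$ offsets. We can therefore choose an offset for which the skeleton carries at most such a fraction of both sums $N_k:=\sum_zn_z^k$, $k=2,3$. At most $N$ sites are occupied, so H\"older's inequality gives
\begin{equation}\label{eq:count}
N_k'\le p\,\ell^{(d-2)(k-1)-2}N_k+p\,\ell^{2d}N,\qquad k=2,3.
\end{equation}

The change of basis in one step consists of dense orthogonal blocks on the slabs and on the cells. Applying it costs $\mathcal O(\ell^dN_2)$. Computing it and updating the stored data requires dense operations on bounded neighborhoods of cells, at total cost $p\ell^{3d}N_3$. Once $h\ge1$, only $\mathcal O(1)$ sites are occupied and we diagonalize $M$ directly, within the same bounds. This happens after $\lceil J/\log_2\ell\rceil\le J$ steps, so the total error is at most $\eps$.

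Take $\ell:=\lceil(2p)^{1/\theta}\rceil$, where $p\ge10w$ is the bound in \eqref{eq:count}. The first exponent of $\ell$ in \eqref{eq:count} is at most $-1$, except for $d=k=3$. Apart from that case, $N_k\le2p\ell^{2d}N$ in every step. For $d=k=3$ the exponent is zero, and we lose an additional factor of at most $p^{\lceil J/\log_2\ell\rceil}\le p\,2^{\theta J}\lesssim p\,q_X^{-\theta}$.
\end{proof}

We arrive at the second main result.

\begin{theorem}\label{thm:eps}
Let $d\le3$, and fix a kernel satisfying \eqref{eq:kernel} and $0<\theta\le1$. For every finite $X\subset[0,1)^d$ and every $0<\eps<1$, the kernel matrix has a $(1+\eps)$-eigenbasis $(U,D)$ with the following properties:
\begin{enumerate}
\item[(i)] $D$ and a representation of $U$ are computed deterministically in $N\poly(L/\eps)$ operations if $d\le2$, and in $q_X^{-\theta}N\poly(L/\eps)$ operations if $d=3$.
\item[(ii)] For every $0<\delta<1$, both $U$ and $U\T$ are applied with relative error $\delta$ in $N\poly(L/\eps+\log(1/\delta))$ operations.
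\end{enumerate}
\end{theorem}
\begin{proof}
Put $a:=\log(1+\eps)/384$. By \eqref{eq:log} and Lemmas~\ref{lem:prod} and~\ref{lem:comp}, we can compute a $\poly(L/\eps)$-multilevel matrix within $a/2$ of $\log K$. Apply Theorem~\ref{thm:diag} to its symmetric part with tolerance $a/2$, and then Lemma~\ref{lem:smooth} with $\eta=1/64$.
\end{proof}

\section{Conclusion}\label{sec:con}
Every finite point set carries an orthonormal basis with a fast transform that behaves like the eigenbasis of a given Mat\'ern kernel matrix. In this basis, ridge regression with any parameter is diagonally preconditioned, Sobolev trace norms are weighted sums of squares, and truncation is nearly optimal at every rank. For a standard normal vector $\xi$, the vector $UD^{1/2}\xi$ has a covariance between $K/\kappa$ and $\kappa K$.

Several questions remain. We have not obtained $\kappa=1+\eps$ at essentially linear cost for $d\ge4$, where the recursion \eqref{eq:count} no longer contracts. The correction in Section~\ref{sec:trans} preserves the supports and vanishing moments of the samplets only approximately. Finally, the powers of $L$ would have to be reduced considerably before the construction can compete with existing samplet software.

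\begin{thebibliography}{99}
\bibitem{AFM} N.~Angleitner, M.~Faustmann, and J.M. Melenk. $\mathcal H$-inverses for RBF interpolation. arXiv:2109.05763, 2021.
\bibitem{AH} P.~Auscher and T.~Hyt\"onen. Orthonormal bases of regular wavelets in spaces of homogeneous type. \emph{Appl. Comput. Harmon. Anal.}, 34, 2013.
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3, 1981.
\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Boe} S.~B\"orm. \emph{Efficient Numerical Methods for Non-local Operators}. EMS, 2010.
\bibitem{CWB} K.C. Chou, A.S. Willsky, and A.~Benveniste. Multiscale recursive estimation, data fusion, and regularization. \emph{IEEE Trans. Automat. Control}, 39, 1994.
\bibitem{Coh} A.~Cohen. \emph{Numerical Analysis of Wavelet Methods}. Elsevier, 2003.
\bibitem{CM} R.R. Coifman and M.~Maggioni. Diffusion wavelets. \emph{Appl. Comput. Harmon. Anal.}, 21, 2006.
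\bibitem{CT} J.M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.
\bibitem{Dah} W.~Dahmen. Wavelet and multiscale methods for operator equations. \emph{Acta Numer.}, 6, 1997.
\bibitem{DM} G.~David and P.~Mattila. Removable sets for Lipschitz harmonic functions in the plane. \emph{Rev. Mat. Iberoam.}, 16, 2000.
\bibitem{Dav} K.R. Davidson. Almost commuting Hermitian matrices. \emph{Math. Scand.}, 56, 1985.
\bibitem{FIL} C.~Fefferman, A.~Israel, and G.K. Luli. Sobolev extension by linear operators. \emph{J. Amer. Math. Soc.}, 27, 2014.
\bibitem{FR} P.~Friis and M.~R{\o}rdam. Almost commuting self-adjoint matrices -- a short proof of Huaxin Lin's theorem. \emph{J. Reine Angew. Math.}, 479, 1996.
\bibitem{HM} H.~Harbrecht and M.~Multerer. Samplets: A new paradigm for data compression. arXiv:2107.03337, 2021.
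\bibitem{HMSS} H.~Harbrecht, M.~Multerer, O.~Schenk, and Ch.~Schwab. Multiresolution kernel matrix algebra. arXiv:2211.11681, 2022.
\bibitem{HR} H.~Harbrecht and L.A. Rosi. Optimal compression of kernel matrices by interpolets with application to high-dimensional approximation. arXiv:2608.22560, 2026.
\bibitem{Has} M.B. Hastings. Making almost commuting matrices commute. \emph{Comm. Math. Phys.}, 291, 2009.
\bibitem{KTG} R.~Kondor, N.~Teneva, and V.~Garg. Multiresolution matrix factorization. \emph{Proc. ICML}, 2014.
\bibitem{Lin} H.~Lin. Almost commuting selfadjoint matrices and applications. \emph{Fields Inst. Commun.}, 13, 1997.
\bibitem{LS} T.A. Loring and A.P.W. S{\o}rensen. Almost commuting self-adjoint matrices: the real and self-dual cases. \emph{Rev. Math. Phys.}, 28, 2016.
\bibitem{SSO} F.~Sch\"afer, T.J. Sullivan, and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.}, 19, 2021.
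\bibitem{Ste} E.M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{TW} J.~Tausch and J.~White. Multiscale bases for the sparse representation of boundary integral operators on complex geometry. \emph{SIAM J. Sci. Comput.}, 24, 2003.
\bibitem{VXCB} J.~Vogel, J.~Xia, S.~Cauley, and V.~Balakrishnan. Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions. \emph{SIAM J. Sci. Comput.}, 38, 2016.
\end{thebibliography}
\end{document}
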